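# Equivariant Grouped-Query Attention Needs Uncountably Many Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Ông and Bökman showed that many equivariant architectures are needed to express all equivariant multi-head self-attention layers of a given size. We ask how far their lower bound can be raised. In their main example it is almost exact: their count of $1.6\times10^{96}$ for $D_4$ is optimal up to a factor $1+10^{-10}$. Once heads share keys and values, however, the count can be infinite. Fix any nontrivial finite group, at least two query heads per key-value head, and head dimension at least four. With enough heads, every real algebraic set defined over $\mathbb Z$ is then a local retract of the equivariance locus. As a consequence, no countable family of equivariant architectures is complete, even if ReLU networks generate the weights. On long sequences, some equivariant layers cannot even be approximated by equivariant layers with rational weights. For $C_{24}$, an elliptic curve appears already with 32 query heads and 8 key-value heads, and accuracy $\varepsilon$ requires $\Omega(1/\varepsilon)$ polynomial architectures.

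## 1 Introduction

A known symmetry is usually built into a network by a rule that turns free parameters into equivariant weights. Weight tying, Fourier blocks and group averaging are all rules of this kind, and all are polynomial. Ideally, the rule reaches every equivariant function that the unconstrained network could have learned.

For multi-head self-attention (MHSA), Ông & Bökman (2026) showed that one rule is generally not enough. The equivariant weights form many irreducible components, and a polynomial rule stays inside one of them. Their structure theorem also gives reassurance: the list of components is finite, and every entry can be implemented.

This leaves two questions. First, is their lower bound on the length of the list close to the truth? Second, does a finite list still exist when several heads share one key projection and one value projection? This variant, grouped-query attention (GQA; Ainslie et al., 2023), is standard in large models because it shrinks the key-value cache.

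We answer the first question positively for their main example (Proposition 1). Our main results answer the second negatively. The symmetry permutes heads, but it need not respect the way they share projections. The conflict between these two structures can encode any system of polynomial equations.

*In general (Theorem 1).* Every real algebraic set over $\mathbb Z$ appears in the equivariance locus of GQA. A single reflection and two queries per key suffice. Since elliptic curves have no rational parameterization, no countable list of architectures is complete.

*At a practical size (Theorem 2).* For $C_{24}$, this failure occurs with 32 query heads and 8 key-value heads. The number of architectures needed for approximate coverage grows without bound as the tolerance shrinks, although the size of the layer is fixed.

## 2 Preliminaries: Sharing and Equivariance

***Attention.*** Let a finite group $G$ act orthogonally on the token space $V$, in the same way at input and output. A *layer* with $H$ heads is a tuple $\theta=(M_h,R_h)_{h=1}^H$ of QK and OV matrices. On $L\ge3$ tokens it computes

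$$
T_\theta(x)_i=\sum_{h=1}^H\frac{\sum_{j=1}^L\exp(x_i^\top M_hx_j)\,R_hx_j}{\sum_{j=1}^L\exp(x_i^\top M_hx_j)} .
$$

We write $\|T\|$ for the supremum of $\max_i\|T(x)_i\|$ over tokens of norm at most one. The row space of $M$ is $\operatorname{row}(M)\subset V$, and $\Pi(A)$ is the orthogonal projector onto $A$.

***Sharing.*** GQA of *shape* $(k,q,d)$ has $H=kq$ heads of dimension $d$, divided into $k$ *blocks* of $q$ heads. A head $h$ in block $\gamma$ has $M_h=W_Q^{(h)\top}W_K^{(\gamma)}$ and $R_h=W_O^{(h)}W_V^{(\gamma)}$. A layer has this form exactly when, for every block $\gamma$,

$$
\dim\sum_{h\in\gamma}\operatorname{row}(M_h)\le d,\qquad \dim\sum_{h\in\gamma}\operatorname{row}(R_h)\le d. \tag{1}
$$

We call these two sums the *key space* and *value space* of the block. MHSA is the case $q=1$.

***Equivariance.*** For a matrix $m$, put $R_m=\sum_{h:M_h=m}R_h$. The heads in this sum form a *cluster*. The *table* of $\theta$ is the list of pairs $(m,R_m)$ with $R_m\ne0$. We use Theorems 3 and 1 of Ông & Bökman (2026), which hold for $L\ge 3$:

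- **(F1)** Two layers compute the same function if and only if their tables agree.
- **(F2)** $T_\theta$ is equivariant if and only if $R_{gmg^{-1}}=gR_mg^{-1}$ for all $m$ and all $g\in G$.

The *equivariance locus* $\mathcal E$ is the set of equivariant layers of the given shape.

**Definition 1.** An *architecture* is a continuous map $\beta:\mathbb R^P\to\mathcal E$. It is *polynomial* if its coordinates are polynomials. It is *piecewise rational* if it agrees with a rational map on each of finitely many open sets whose union is dense. A family of architectures is *complete* if every $T_\theta$ with $\theta\in\mathcal E$ is computed by some member.

Polynomial architectures include those of Ông and Bökman. Piecewise rational ones also allow the weights to be produced by a ReLU network of any size. Completeness concerns functions, so an architecture is free to reorder heads and to assign them to different blocks.

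## 3 An Upper Bound without Sharing

For $G=D_4$, $V=\mathbb R[D_4]^{\oplus96}$ and eight heads of dimension $96$, Ông and Bökman prove that a complete polynomial family has at least $c^{16}/8!\approx1.6\times10^{96}$ members. Here $c=2{,}000{,}425$ is the number of $96$-dimensional representations of $D_4$ up to isomorphism.

**Proposition 1.** *Let $q=1$.*

1. *There is a finite complete family of polynomial architectures. There is also a single complete piecewise rational architecture.*
2. *In the example above, fewer than $(1+10^{-10})\,c^{16}/8!$ polynomial architectures suffice.*
3. *If $C_2$ or $D_4$ acts by copies of its regular representation, every equivariant layer can be approximated arbitrarily well by equivariant layers with rational weights.*

Finiteness is already implicit in their work. The proof is in Appendix B. We now show that parts 1 and 3 fail when $q\ge2$.

## 4 The Universality Theorem for Equivariant GQA

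We need to speak about all layers close to a given table $\tau=(M_S,R_S)_{S\in\mathcal S}$. The entry $S$ requires at least $s_S=\lceil\operatorname{rank}(R_S)/d\rceil$ heads. Call $\tau$ *tight* if $\sum_Ss_S=H$. For a *labeling* $\chi:\{1,\dots,H\}\to\mathcal S$, put

$$
\operatorname{dist}_\chi(\theta,\tau)=\max\Big\{\max_h\|M_h-M_{\chi(h)}\|,\ \max_S\Big\|\sum_{\chi(h)=S}R_h-R_S\Big\|\Big\}.
$$

Rank cannot drop under a small perturbation. So if $\tau$ is tight and this distance is small, exactly $s_S$ heads have label $S$.

**Definition 2.** Let $\xi_0$ be a real point of an algebraic variety $X$. We say that $\mathcal E$ *retracts onto $X$ at $\xi_0$* if, for some $\delta>0$ and some neighborhood $O\subset X(\mathbb R)$ of $\xi_0$, the following data exist.

1. A continuous family $(\tau_\xi)_{\xi\in O}$ of tight tables of layers in $\mathcal E$, with entries within $\delta/2$ of those of $\tau_{\xi_0}$.
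2. For each labeling $\chi$, a regular map
$$\varphi_\chi:\mathcal N_\chi=\{\theta\in\mathcal E:\operatorname{dist}_\chi(\theta,\tau_{\xi_0})<\delta\}\longrightarrow X$$
such that, for $\theta^\nu\in\mathcal N_\chi$ and $\xi\in O$, $\operatorname{dist}_\chi(\theta^\nu,\tau_\xi)\to0$ implies $\varphi_\chi(\theta^\nu)\to\xi$.

"Regular" means that $\varphi_\chi$ is the restriction of a morphism from a locally closed subvariety containing $\mathcal N_\chi$. In words, rational formulas extract a point of $X$ from *every* nearby equivariant layer, and all points near $\xi_0$ occur.

**Theorem 1 (Universality).** *Let $G$ be a nontrivial finite group, $q\ge2$ and $d\ge4$. Let $X\subset\mathbb R^m$ be defined by integer polynomials. For every sufficiently large multiple $k$ of $|G|$, the equivariance locus of shape $(k,q,d)$ on $V=\mathbb R[G]^{\oplus kqd/|G|}$ retracts onto $X$ at every point. The maps $\varphi_\chi$ have rational coefficients.*

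Note that $\dim V=Hd$, as is usual. The proof is in Appendix D.

**Corollary 1.** *For such $G,q,d,V$ and every sufficiently large multiple $k$ of $|G|$:*

1. *No countable family of piecewise rational architectures is complete.*
2. *If $L\ge2H+1$, then for every finite such family some equivariant layer has positive distance from all functions that the family computes.*
3. *If $L\ge2H+1$, some equivariant layer has positive distance from all equivariant layers with rational weights.*

Distances in parts 2 and 3 are between functions, and the approximating weights may be arbitrarily large. The locus $\mathcal E$ is algebraic, so it still has finitely many components. The new obstruction is that a single component may have no parameterization.

**Example 1 (The mechanism).** Let $G=C_2$ and $d=1$, and let $z_1,z_2,z_3$ be independent fixed vectors. Suppose sharing forces the three heads of a cluster to use the value vectors $z_1,z_2,z_3$, and those of its mirror image to use $z_1,z_2,z_1+z_2+z_3$. The two clusters can split equivariantly only if these bases split into parts with matching spans. They do not, since the part containing $z_3$ must contain everything. Equivariance therefore forces heads in three different blocks to keep one common QK matrix, and their key spaces must contain a common subspace. This is the kind of condition that makes three lines pass through one point.

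## 5 A Lower Bound for 32 Heads

Theorem 1 uses many heads. A different construction gives a small example.

**Theorem 2.** *Let $G=C_{24}$ and $d\ge8$. Let $V=\mathbb R[C_{24}]\oplus V'$, where the fixed subspace of $V'$ has dimension at least $d-8$. The equivariance locus of shape $(8,4,d)$ retracts, at some real point, onto the smooth cubic*

$$
\sqrt2\,(x^3-y^3)+xyz-z^3=0. \tag{2}
$$

*No countable family of piecewise rational architectures is complete. For $L\ge65$ there is $c_0>0$ such that, for all small $\varepsilon$, at least $c_0/\varepsilon$ polynomial architectures are needed to approximate every equivariant layer within $\varepsilon$.*

The proof is in Appendix E. Twelve Fourier frequencies of $C_{24}$ give twelve points of the cubic. A key space shared by three translates of one head then gives a line bundle on the cubic, and a polynomial architecture cannot vary this bundle.

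**Example 2.** With $d=8$ and $V=\mathbb R^{24}$, we get the group, input space, head count and head dimension of the modular addition experiment of Ông and Bökman. With $d=128$ and $V=\mathbb R[C_{24}]^{\oplus170}\oplus\mathbb R^{16}$, we get token dimension $4096$ and the attention dimensions of Llama 3 8B (Grattafiori et al., 2024).

## 6 Summary, Limitations & Future Work

Without sharing, finitely many architectures cover equivariant attention, and the known count is essentially exact in its main example. With sharing, equivariance can impose arbitrary polynomial equations, and no countable list need suffice.

*Larger models.* Our lower bounds compare models of the same shape. Removing the sharing restores a finite family at the price of $q$ times as many key-value heads. Group averaging gives one architecture with $|G|$ times as many. We do not know the least overhead that restores finiteness.

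*Other parameterizations.* Our bounds do not cover transcendental rules, since elliptic functions do parameterize (2). We also treat only one layer, without biases or positional encodings.

*Small cases.* Theorem 1 leaves $d\le3$ open. We do not know whether eight key-value heads already force infinitely many architectures for $C_2$ or $D_4$.

## References

- J. Ainslie et al. GQA: Training generalized multi-query transformer models from multi-head checkpoints. *EMNLP*, 2023.
- A. Beauville. Determinantal hypersurfaces. *Michigan Math. J.* 48, 2000. arXiv:math/9910030.
- D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, S. Weber. Training fully connected neural networks is $\exists\mathbb R$-complete. arXiv:2204.01368, 2022.
- Y. Chen, J. Wang. Equivariance and minimum head counts in looped self-attention. arXiv:2612.43344, 2026.
- A. Grattafiori et al. The Llama 3 herd of models. arXiv:2407.21783, 2024.
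- J. Jelisiejew. Pathologies on the Hilbert scheme of points. *Invent. Math.* 220, 2020.
- S. Kim, I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.
- K. Kohn, A.-L. Sattelberger, V. Shahverdi. Geometry of linear neural networks: equivariance and invariance under permutation groups. *SIAM J. Matrix Anal. Appl.*, 2025.
- N. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.
- K. Nguyen, G. Montúfar. On parameter symmetries and conservation laws in gradient flow. arXiv:2609.34549, 2026.
- T. Ông, G. Bökman. Inherent trade-offs when enforcing correct data symmetries in multi-head self-attention. arXiv:2608.30417, 2026.
- R. Vakil. Murphy's law in algebraic geometry: badly-behaved deformation spaces. *Invent. Math.* 164, 2006.

## A Related Work

*Complete families.* The closest work is Ông & Bökman (2026), from which we take the question, head clusters, (F1) and (F2). Chen & Wang (2026) sharpen its lower bound from $c^{2H}/H!$ to $\binom{c^2+H-1}{H}$, extend it to analytic parameterizations and looped layers, and give exact counts for a class of layers equivariant to coordinate sign flips. They also identify $\sum_Ss_S$ as the minimum head count. All these counts are finite and concern unshared heads. Their precursor is the analysis of equivariant linear networks by Kohn et al. (2025).

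*Identifiability.* Kim & Kim (2026) recover heads by repeating a token and interpolating a rational function, and prove local stability for distinct heads. Lemma 1 uses their probes. Its first part also handles merging heads and unbounded weights. Nguyen & Montúfar (2026) study the function-preserving reparameterizations of GQA, which are distinct from the data symmetries considered here.

*Universality.* Arithmetic with points and lines is due to von Staudt, and underlies the theorems of Mnëv (1988) and Vakil (2006). Universality up to retraction appears in Jelisiejew (2020). Bertschinger et al. (2022) encode equations in training data and thereby force irrational weights. In our setting there are no data: the locus is defined by the group action and the shape alone.

## B Proof of Proposition 1

A *brick* consists of a subgroup $K\le G$, an integer $s\ge1$, and $K$-representations $U,U'$ with $\dim U\le d$ and $\dim U'\le sd$. Its parameters are $K$-equivariant maps $V\to U\to V$ and $V\to U'\to V$, with composites $M$ and $R$. Splitting a basis of $U'$ writes $R=R_1+\dots+R_s$ with $\operatorname{rank}R_i\le d$. The brick has the $s[G:K]$ heads $(gMg^{-1},gR_ig^{-1})$, where $g$ runs over representatives of $G/K$. It is polynomial in its parameters and always equivariant.

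By (F2), an equivariant table is a union of orbits. The orbit of $(m,R_m)$ is computed by a brick in which $K$ is the stabilizer of $m$, the spaces $U,U'$ are the images of $m,R_m$, and $s=\lceil\operatorname{rank}(R_m)/d\rceil$. These bricks use at most $H$ heads in total. Spare heads are filled by one-head bricks with zero parameters. Only finitely many multisets of bricks use $H$ heads, so we obtain a finite complete family $\beta_1,\dots,\beta_r$.

By (F2), $\mathcal E$ is closed under scaling. Hence
$$(t,\lambda_1,\dots,\lambda_r)\mapsto\sum_i\max(0,1-2|t-i|)\,\beta_i(\lambda_i),$$
in which at most one term is nonzero, is a complete architecture. This proves part 1.

For part 2, all real irreducible representations of subgroups of $D_4$ have dimension at most two. As $96$ is even, $U'$ splits into $s$ subrepresentations of dimension at most $96$, so bricks with $s=1$ suffice. Adding trivial summands, we may take $\dim U=\dim U'=96$.

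There are $a=c^2>4\times10^{12}$ bricks with $K=G$. Each of the nine proper subgroups has at most four real irreducible representations. Together they give $b\le9\binom{99}{3}^2<2.3\times10^{11}$ bricks. An architecture that uses one of these has at most seven bricks. The family therefore has size at most

$$
\binom{a+7}{8}+\binom{a+b+7}{7}\le\frac{a^8}{8!}\Big[\Big(1+\frac7a\Big)^8+\frac{8\cdot1.1^7}{a}\Big]<(1+10^{-10})\frac{c^{16}}{8!}.
$$

For part 3, all real representations of subgroups of $C_2$ and $D_4$ are defined over $\mathbb Q$. The bricks can thus be written with rational coefficients, and rational parameters are dense. ∎

## C From Functions to Weights

Write $T_\tau$ for the function of a table $\tau$.

**Lemma 1.** *Let $\tau$ be tight and $L\ge2H+1$.*

1. *If layers $\theta^\nu$ with $H$ heads of dimension $d$ satisfy $\|T_{\theta^\nu}-T_\tau\|\to0$, then $\min_\chi\operatorname{dist}_\chi(\theta^\nu,\tau)\to0$.*
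2. *If $\tau$ has $H$ entries, view it as a layer. There is a constant $C$ with $\|\theta-\theta'\|\le C\|T_\theta-T_{\theta'}\|$ for all $\theta,\theta'$ near $\tau$.*

*Proof.* Take $\|x\|,\|y\|\le1/2$ and $w\in V$. Feed the layer $L-i$ copies of $x$ and $i$ copies of $x+y$, where $0\le i<L$. The output at a copy of $x$ is
$$\sum_hR_hx+\sum_h\frac{t}{t+v_h}R_hy,\qquad t=\frac{i}{L-i},\quad v_h=e^{-x^\top M_hy}.$$
Subtract the output for $i=0$ and divide by $t$. This expresses the values of
$$f(t)=\sum_h\frac{w^\top R_hy}{t+v_h}$$
at $2H$ distinct positive nodes as continuous linear functionals of $T_\theta$.

(1) It suffices to find a subsequence with the stated property. Pass to one in which each $M_h^\nu$ either converges or tends to infinity with a limiting direction. Choose $(x,y)$ generic. Then the divergent heads have $v_h^\nu\to0$ or $\infty$, and distinct matrices among the finite limits and the $M_S$ give distinct values of $v$.

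Write $f^\nu=a^\nu/b^\nu$ with $\deg a^\nu<H$ and $\deg b^\nu\le H$, scaled so that the joint coefficient vector has norm one. Write the function belonging to $\tau$ as $f^*=a^*/b^*$, with the same degree bounds. Let $(a,b)$ be any subsequential limit of $(a^\nu,b^\nu)$. The polynomial $ab^*-a^*b$ has degree below $2H$ and vanishes at the nodes, so it is zero. In particular $b\ne0$.

Along that subsequence, $f^\nu\to f^*$ locally uniformly in $\mathbb C$ outside a finite set. Integrating around a small circle centered at $-v_S$ gives
$$\sum_{h:\,M_h^\nu\to M_S}w^\top R_h^\nu y\longrightarrow w^\top R_Sy .$$
The limit $(a,b)$ was arbitrary, so no further subsequence is needed for this convergence. Since $w$ is arbitrary and $y$ is generic, the sum of these $R_h^\nu$ converges to $R_S$. By rank, the sum has at least $s_S$ terms. By tightness, these terms account for every head, which gives the labeling.

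(2) The derivative of $f$ at $\tau$ in a direction $(\dot M_h,\dot R_h)_h$ is
$$\sum_h\Big[\frac{w^\top\dot R_hy}{t+v_h}+\frac{(w^\top R_hy)\,v_h\,x^\top\dot M_hy}{(t+v_h)^2}\Big].$$
Its numerator has degree below $2H$, so it vanishes identically if it vanishes at the nodes. For generic $(x,y,w)$ the poles are distinct and $w^\top R_hy\ne0$. Vanishing for all probes therefore forces $\dot M_h=\dot R_h=0$. So finitely many probe values define an immersion at $\tau$, and an immersion is locally bi-Lipschitz. ∎

**Lemma 2.** *Suppose $\mathcal E$ retracts onto a smooth plane cubic, or its affine part. For each piecewise rational architecture $\beta$, the maps $\varphi_\chi\circ\beta$ take values in a finite set $F_\beta$. If $\xi\in O\setminus F_\beta$, then $\beta$ does not compute $T_{\tau_\xi}$. If also $L\ge2H+1$, then $T_{\tau_\xi}$ has positive distance from the functions that $\beta$ computes.*

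*Proof.* Fix $\chi$ and an open set on which $\beta$ is rational. Suppose this set meets the open set $\beta^{-1}(\mathcal N_\chi)$. The intersection is Zariski dense in $\mathbb C^P$, so on it $\varphi_\chi\circ\beta$ agrees with a rational map from $\mathbb C^P$ to the cubic. That map is constant, because a curve of genus one receives no nonconstant rational map from a line.

Let $F_\beta$ be the finite set of these constants. By continuity and density, $\varphi_\chi\circ\beta$ takes values in $F_\beta$ on all of $\beta^{-1}(\mathcal N_\chi)$.

If $\beta(\lambda)$ computes $T_{\tau_\xi}$, then (F1) and tightness give $\operatorname{dist}_\chi(\beta(\lambda),\tau_\xi)=0$ for some $\chi$. If $T_{\beta(\lambda^\nu)}\to T_{\tau_\xi}$ and $L\ge 2H+1$, Lemma 1 gives $\operatorname{dist}_\chi(\beta(\lambda^\nu),\tau_\xi)\to0$ for one $\chi$ along a subsequence. In both cases Definition 2 gives $\xi\in F_\beta$. ∎

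*Proof of Corollary 1.* Apply Theorem 1 to $y^2=x^3+1$. The set $O$ is uncountable, so Lemma 2 gives parts 1 and 2. Next apply Theorem 1 to $x^2=2$. Each $\varphi_\chi$ has rational coefficients and irrational values, so no $\mathcal N_\chi$ contains a layer with rational entries. Lemma 1 then gives part 3. ∎

## D Proof of Theorem 1

### D.1 Step 0: From Equations to Incidences

We recall von Staudt's construction. Points and lines of the projective plane are subspaces of $\mathbb R^3$ of dimension one and two.

**Lemma 3.** *There is a finite simple bipartite graph $(J,E)$ without isolated vertices, whose two classes are called points and lines, with the following properties.*

1. *There are configurations $P(\xi)=(P_j(\xi))_{j\in J}$ of points and lines, continuous in $\xi\in X$, with $P_p(\xi)\subset P_\ell(\xi)$ for every edge $\{p,\ell\}$.*
2. *There is a rational map $\psi$ over $\mathbb Q$, regular at each $P(\xi)$, with $\psi(P(\xi))=\xi$. It sends every nearby configuration with the same incidences into $X$.*

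*The number $|J|+|E|$ can be any sufficiently large integer.*

*Proof.* Start with the frame $(1{:}0{:}0)$, $(0{:}1{:}0)$, $(0{:}0{:}1)$, $(1{:}1{:}1)$. Joins and intersections give the axes, the diagonal, the line at infinity and the point $(1{:}1{:}0)$. Represent a number $a$ by the affine point $(a,a)$, and add $m$ input points on the diagonal. Joins with the first two frame points give horizontal and vertical lines. We can thus construct $(a,b)$ from $a$ and $b$, and recover $a$ and $b$ from $(a,b)$.

The line through $(0,0)$ and $(1,a)$ meets the vertical line through $(b,b)$ in $(b,ab)$. The line through $(0,a)$ and $(1{:}1{:}0)$ meets it in $(b,a+b)$. For all real $a,b$, each step joins two distinct points or intersects two distinct lines. Give each step a new vertex, adjacent to the two objects it uses.

Write each equation of $X$ as $f_1=f_2$ with nonnegative integer coefficients. Construct both sides, and require the point representing $f_1$ to lie on the horizontal line through the point representing $f_2$. This gives part 1.

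For a nearby configuration, move its frame to the standard frame by the unique projective transformation, and let $\psi$ read off the inputs. Every other vertex is determined by its two defining incidences. The final incidences then say that the equations hold.

Finally, a redundant copy of the origin, adjacent to one or both axes, increases $|J|+|E|$ by two or three. ∎

### D.2 Step 1: From Incidences to Layers

Put $n=|G|$ and $k=n(|J|+|E|)$. Then $V=\mathbb R[G]\otimes\mathbb R^C$ with $C=qd(|J|+|E|)$.

*Values.* The fixed subspace of $V$ has dimension $C$, so it contains a copy of $\mathbb R^{J\sqcup E}\otimes\mathbb R^d$. Let $z_j,z_e$ be the standard basis of $\mathbb R^{J\sqcup E}$, and write $[z]=\mathbb Rz\otimes\mathbb R^d$. Choose distinct real numbers $(t_g)_{g\in G}$ and put

$$
Z_j=\operatorname{span}(z_j,\ z_e:e\ni j),\qquad z_{j,g}=z_j+t_g\sum_{e\ni j}z_e .
$$

The vectors $z_e$ and $z_{j,g}$ span pairwise distinct lines. For $j\ne j'$, the space $Z_j\cap Z_{j'}$ is $\mathbb Rz_e$ if $e=\{j,j'\}$ is an edge, and is zero otherwise.

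*Keys.* Choose coordinate subspaces $\mathbb R^3\oplus\mathbb R\oplus\mathbb R^{d-3}\subset\mathbb R^C$. Put

$$
W=\Big(\sum_{g\in G}g\Big)\otimes\mathbb R^{d-3},\qquad A_{j,g}(\xi)=\big(g\otimes(P_j(\xi)\oplus\mathbb R)\big)\oplus W .
$$

The space $A_{j,g}$ has dimension $d$ for a line and $d-1$ for a point. Moreover,

$$
\dim(A_{j,g}+A_{j',g'})\ge d+1\quad\text{whenever }g\ne g'. \tag{3}
$$

*The table $\tau_\xi$.* It has two kinds of entries. All the scalars $c_j,c_a$ below are distinct and positive.

- The *main entries* are indexed by $(j,g)\in J\times G$. They have $M=c_j\Pi(A_{j,g}(\xi))$ and $R=\Pi(Z_j\otimes\mathbb R^d)$.
- An *anchor* $a$ of type $z$ has $M=c_a\Pi(W)$ and $R=\Pi([z])$. There are $n(q-2)$ anchors of each type $z_e$, and $q-1$ of each type $z_{j,g}$.

Since $W\neq0$, the QK matrices are distinct. The group permutes the main entries and fixes the anchors, so the table is equivariant. It is tight because
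$$n\sum_j(\deg j+1)+n|E|(q-2)+n|J|(q-1)=kq .$$

*The blocks.* Split the OV matrix of $(j,g)$ into $\deg j+1$ heads with row spaces $[z_{j,g}]$ and $[z_e]$, $e\ni j$. For each edge $e=\{p,\ell\}$ and each $g$, form a block from the $[z_e]$-heads of $(p,g)$ and $(\ell,g)$ and $q-2$ anchors of type $z_e$. Its key space is $A_{\ell,g}$, because $P_p\subset P_\ell$. For each $(j,g)$, form a block from the $[z_{j,g}]$-head and the $q-1$ anchors of that type. All blocks satisfy (1), so $\tau_\xi$ is the table of a layer in $\mathcal E$.

### D.3 Step 2: Every Nearby Layer Keeps the Incidences

**Lemma 4.** *Fix $\xi_0\in X$. If $\theta\in\mathcal E$ and $\operatorname{dist}_\chi(\theta,\tau_{\xi_0})$ is small enough, then:*

1. *For every edge $\{p,\ell\}$, some block contains heads labeled $(p,1)$ and $(\ell,1)$.*
2. *For every $j$, all heads labeled $(j,1)$ have the same QK matrix.*

*Proof.* Take a sequence of labeled layers whose distances tend to zero. It suffices to prove both claims along a subsequence. We may assume that the labeling and the partition into clusters are constant, and we discard initial terms as needed.

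The heads labeled $S$ number $s_S$, and their OV sum has rank at least $\operatorname{rank}R_S=s_Sd$. So each has rank $d$, and its row space is the value space of its block. Any subset of them has an OV sum whose row space is the direct sum of their value spaces. The row space of the full sum converges to $\operatorname{row}(R_S)$, since the rank is constant.

Pass to a subsequence in which the value space of each block $\gamma$ converges to a $d$-dimensional space $U_\gamma$. We record three facts.

- **(a)** If label $S$ occurs in $\gamma$, then $U_\gamma\subset\operatorname{row}(R_S)$.
- **(b)** The main labels in one block have the same $g$, by (1) and (3). They have distinct $j$, since heads with equal labels have independent value spaces.
- **(c)** The labels $(p,g)$ and $(\ell,g)$ share at most one block. Otherwise the row spaces of their OV sums would meet in dimension at least $2d$, and so would their limits. But $\dim(Z_p\cap Z_\ell)\le1$.

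Since $q\ge2$, every block contains an anchor or two main heads. By (a) and (b), $U_\gamma$ is therefore one of the spaces $[z_e]$ or $[z_{j,g}]$. Call the corresponding vector the *type* of the block and of its heads.

A block of type $z_{j,g}$ can contain only the $q-1$ anchors of that type and one main head with vertex $j$. It must contain all of them. So there is exactly one block of each such type.

A block of type $z_e$ contains at most two main heads, one for each endpoint of $e$. There are at most $n$ such blocks. For $q\ge3$, this is because each uses at least $q-2$ of the $n(q-2)$ anchors of that type. For $q=2$, it follows from (b) and (c). As $k=n|J|+n|E|$, there are exactly $n$.

Anchors fill at most $n(q-2)$ of the $nq$ places in these blocks, so each contains two main heads. For $e=\{p,\ell\}$ their labels are $(p,g)$ and $(\ell,g)$, and by (c) each $g$ occurs exactly once. This proves claim 1.

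Consequently the label $(j,g)$ has one head of each type $z_e$, $e\ni j$. Its remaining head has type $z_{j,\pi(g)}$, where $\pi$ is a permutation of $G$ depending on $j$.

Let $Q$ be the cluster containing the main head of type $z_{j,\pi(1)}$. All its heads have label $(j,1)$. Let $E_Q$ be the set of edges whose types occur in $Q$. The types in $Q$ are independent, so the row space of its OV sum converges to $Y\otimes\mathbb R^d$, where
$$Y=\operatorname{span}(z_{j,\pi(1)},\ z_e:e\in E_Q).$$

Choose $g\ne1$. By (F2), $g$ carries $Q$ to a cluster $Q'$, which we may assume constant along the sequence. Its heads have label $(j,g)$, because its QK matrix converges to that of $(j,g)$. The space $Y\otimes\mathbb R^d$ is fixed by $g$, so the types in $Q'$ also span $Y$.

The vectors $z_e$ alone cannot span $Y$. Hence $z_{j,\pi(g)}\in Y$, and so
$$z_{j,\pi(g)}-z_{j,\pi(1)}=(t_{\pi(g)}-t_{\pi(1)})\sum_{e\ni j}z_e\in Y .$$
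The scalar is nonzero and the vector has no $z_j$-component. Thus $E_Q$ contains every edge at $j$. So $Q$ contains every head labeled $(j,1)$, which proves claim 2. ∎

### D.4 Step 3: The Retraction

Let $M_j'$ be the QK matrix of the first head labeled $(j,1)$. Fix $\dim A_{j,1}$ rational linear combinations of rows that give a basis of $A_{j,1}(\xi_0)$ at $\tau_{\xi_0}$. Let $A_j'$ be the span of the same combinations of the rows of $M_j'$. For small $\delta$, it has the same dimension.

Let $\{p,\ell\}$ be an edge. By Lemma 4, $A_p'$ and $A_\ell'$ lie in the key space of one block. Since $\dim A_\ell'=d$, we get $A_p'\subset A_\ell'$.

Project $A_j'$ orthogonally to $\big(1\otimes(\mathbb R^3\oplus\mathbb R)\big)\oplus W$, and intersect the result with $1\otimes\mathbb R^3$. Call the intersection $P_j'$. At $\tau_{\xi_0}$, the projection fixes $A_j'$ and the intersection is transverse. So, for small $\delta$, the space $P_j'$ has the dimension of $P_j(\xi_0)$ and depends regularly on $M_j'$, with rational coefficients.

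Both operations preserve inclusions. By Lemma 3, $\varphi_\chi(\theta)=\psi(P')$ therefore lies in $X$. For $\xi$ near $\xi_0$, the matrices of $\tau_\xi$ give $P'=P(\xi)$ and hence the value $\xi$. Continuity in the $M_j'$ gives the limit property in Definition 2. ∎

## E Proof of Theorem 2

### E.1 Step 0: The Cubic

Let $X=\{F=0\}$ be the curve (2). A singular point would satisfy
$$3\sqrt2x^2=-yz,\qquad3\sqrt2y^2=xz,\qquad3z^2=xy.$$
If one coordinate vanishes, all do. Otherwise, multiplying the equations gives $54=-1$. So $X$ is smooth.

We use the following form of Beauville (2000, Proposition 3.1 and §3.2), valid over $\mathbb R$ and $\mathbb C$. Every line bundle $\mathcal L\not\cong\mathcal O_X(1)$ of degree three has a resolution

$$
0\to\mathcal O_{\mathbb P^2}(-1)^3\xrightarrow{\ \Lambda\ }\mathcal O_{\mathbb P^2}^3\to\mathcal L\to0, \tag{4}
$$

where $\Lambda$ is a matrix of linear forms with determinant $F$. Conversely, suppose a $3\times3$ matrix of linear forms has a nonzero multiple of $F$ as determinant. Then its cokernel is such a line bundle, and the map from matrices to $\operatorname{Pic}^3(X)$ is a morphism.

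Let $o=(1{:}1{:}0)\in X$. We identify $X$ with $\operatorname{Pic}^3(X)$ through $\xi\mapsto\mathcal L_\xi=\mathcal O_X(\xi+2o)$.

### E.2 Step 1: The Layers

Write $G=\mathbb Z/24$, $\zeta=e^{2\pi i/24}$ and $D=\{0,1,11\}$. Choose a fixed subspace $W'\subset V'$ of dimension $d-8$.

*Keys.* For each of the twelve frequencies $\omega\equiv0,4,\pm1\pmod8$, put $p_\omega=(\zeta^\omega:\zeta^{11\omega}:1)$. With $t=\zeta^{3\omega}\in\{\pm1,e^{\pm i\pi/4}\}$, we have
$$F(p_\omega)=\sqrt2(t-t^3)+t^4-1=(t^2-1)(t^2-\sqrt2\,t+1)=0 .$$
Let $V_0\subset\mathbb R[G]$ be the subrepresentation with these frequencies. The Fourier transform identifies it with the functions on the twelve points that satisfy $f(\bar p)=\overline{f(p)}$. The elements $0,1,11$ of $G$ act as multiplication by $1,x,y$. Let $W_1$ be the sum of $W'$ and the plane of frequencies $\pm2$. It is invariant, orthogonal to $V_0$, and has dimension $d-6$.

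Choose a real point $\xi_0$ of $X$, other than the $p_\omega$, with $\mathcal L_{\xi_0}\not\cong\mathcal O_X(1)$. For real $\xi$ near $\xi_0$, evaluate the real rational functions with poles bounded by $\xi+2o$ at the twelve points. This gives a subspace $A_\xi\subset V_0$ that varies continuously with $\xi$.

Sections of a line bundle of degree at most six are determined by their values at twelve points. Taking sections in (4) and in its twist by $\mathcal O(1)$ therefore gives

$$
\dim A_\xi=3,\qquad\dim(A_\xi+xA_\xi+yA_\xi)=6. \tag{5}
$$

For the basis $f=(f_1,f_2,f_3)$ given by (4), the columns of $\Lambda$ form a basis of the relations among the nine vectors $f_i,xf_i,yf_i$. Also $f(p_\omega)\ne0$ for every $\omega$, because the last map in (4) is surjective.

*Values.* Let $W_2$ be the sum of $W'$ and the frequencies $0$ and $12$. Put $B=\operatorname{span}(e_0,e_1,e_{11})\oplus W_2$, where $(e_g)$ is the standard basis of $\mathbb R[G]$. A nonzero vector of $W_2\cap\mathbb R[G]$ has at least twelve nonzero coordinates. Hence, for $D'\subset G$ with $1\le|D'|\le3$,

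$$
\dim\sum_{g\in D'}gB=|D+D'|+d-6. \tag{6}
$$

**Lemma 5.** *A three-element set $D'$ has $|D+D'|\le6$ if and only if it is a translate of $D$.*

*Proof.* The six nonzero differences of $D$ are $\pm1,\pm10,\pm13$. They are distinct, so two distinct translates of $D$ share at most one point. By inclusion–exclusion, $|D+D'|\le6$ holds exactly when the three translates meet pairwise and have no common point.

Suppose they meet pairwise. The three cyclic differences of $D'$ lie in $\pm\{1,10,13\}$ and sum to zero. Reducing modulo $3$ shows that they have the same sign. Reducing modulo $8$ then shows that each of $1,10,13$ occurs once. So $D'$ is a translate of $D$ or of $-D$. For $-D$ the three translates have a common point. For $D$ we have $D+D=\{0,1,2,11,12,22\}$. ∎

*The table $\tau_\xi$.* Choose $M(\xi)$, continuous in $\xi$, with row space $A_\xi\oplus W_1$ and column space $B$. Take the 24 conjugates of $(M(\xi),\Pi(B))$, labeled by $g\in G$, and eight anchors $(a\Pi(W_1),\Pi(W_2))$ with $a=1,\dots,8$.

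The spaces $gB$ are distinct by (6), and the anchors have smaller rank. So the 32 QK matrices are distinct, and the table is tight and equivariant. The sets $3i+D$ partition $G$. Adding one anchor to each gives eight blocks, which satisfy (1) by (5), (6) and Lemma 5.

### E.3 Step 2: The Retraction

Let $\theta\in\mathcal N_\chi$ with $\delta$ small. Then $\chi$ is bijective, the QK matrices are distinct, and the OV matrices are nonzero. Let $M'$ be the QK matrix labeled $0\in G$. By (F2), $gM'g^{-1}$ is the QK matrix of some head. By closeness, that head has label $g$.

Some block contains at least three of these 24 heads. Rank cannot drop under a small perturbation, so (1), (6) and Lemma 5 show that three such labels form a translate of $D$. Translating back,

$$
\dim\sum_{g\in D}g\operatorname{row}(M')\le d. \tag{7}
$$

As in Appendix D.4, take $d-3$ fixed combinations of the rows of $M'$ that span $A_{\xi_0}\oplus W_1$ at $\tau_{\xi_0}$. Project their span orthogonally to $V_0\oplus W_1$, and call the result $\hat A$. It maps onto $W_1$, so $A'=\hat A\cap V_0$ has dimension three and is close to $A_{\xi_0}$.

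The projection is equivariant. By (7), the space $\sum_{g\in D}g\hat A$ has dimension at most $d$. It maps onto $W_1$, so it meets $V_0$ in dimension at most six. Hence $\dim(A'+xA'+yA')\le6$, and equality holds by (5) and closeness.

Cramer's rule now gives a basis $f'$ of $A'$ and a basis of the three relations among $f_i',xf_i',yf_i'$. Both depend regularly on $M'$, and we choose them to agree with $f$ and $\Lambda$ at $\tau_{\xi_0}$. The relations form a matrix $\Lambda'$ of linear forms with
$$f'(p_\omega)\,\Lambda'(p_\omega)=0\quad\text{for all twelve }\omega .$$
As $f'(p_\omega)\ne0$, the cubic form $\det\Lambda'$ vanishes at twelve points of the irreducible cubic $X$. By Bézout's theorem it is a multiple of $F$. The multiple is nonzero because $\Lambda'$ is close to $\Lambda$.

Define $\varphi_\chi(\theta)$ to be the class of $\operatorname{coker}\Lambda'$ in $\operatorname{Pic}^3(X)=X$. This map is regular. At $\tau_\xi$ we have $A'=A_\xi$, so $\Lambda'$ presents $\mathcal L_\xi$ and the value is $\xi$. This establishes Definition 2, and Lemma 2 shows that no countable family is complete.

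### E.4 Step 3: Counting Architectures at Accuracy $\varepsilon$

Let $L\ge65$, and shrink $O$ to a short arc. Suppose $\theta\in\mathcal E$ satisfies $\|T_\theta-T_{\tau_\xi}\|\le\varepsilon$ for some $\xi\in O$ and small $\varepsilon$. By Lemma 1(1), applied to $\tau_{\xi_0}$, a relabeling of $\theta$ lies in the neighborhood of Lemma 1(2). It is therefore within $C\varepsilon$ of $\tau_\xi$.

Regular maps are locally Lipschitz. So $\varphi_\chi(\theta)$ is within arc length $C'\varepsilon$ of $\xi$, where $C'$ does not depend on $\theta$, $\xi$ or $\varepsilon$.

For a polynomial architecture, the proof of Lemma 2 gives at most one value for each bijective labeling, so $|F_\beta|\le32!$. Each architecture thus approximates $T_{\tau_\xi}$ within $\varepsilon$ only for $\xi$ in a set of length at most $2\cdot32!\,C'\varepsilon$. Covering $O$ requires at least $c_0/\varepsilon$ architectures, with $c_0=\operatorname{length}(O)/(2\cdot32!\,C')$. ∎
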